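# How Much Higher-Order Calibration Does Flexible Routing Need? A Sharp Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible router decides whether to predict with a weak model, call a Bayes-optimal oracle, or abstain, for a loss and penalties that are specified only at deployment. Peale et al. (2026) showed that higher-order calibration error $\epsilon$ gives routing regret at most $\epsilon$ for all proper losses with values in $[0,1]$, against routers that depend only on the weak prediction. We determine how far this hypothesis is from being necessary. With $d$ classes, regret $\epsilon$ forces the Wasserstein calibration error, averaged over the weak model's finitely many level sets, to be $O(\epsilon^{1/(d+2)})$. We also construct a predictor with regret at most $\epsilon$ and error $\Omega(\epsilon^{1/(d+2)})$ on every one of its $O(\epsilon^{-3/2})$ level sets. All constants are independent of $d$. With only $M\le(\epsilon\log_2 d)^{-1/2}$ level sets, the sharp bound becomes $\Theta(\sqrt{\epsilon M\log d})$. For binary labels, these results give the correct order for every number of level sets.

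## 1 Introduction

An expensive oracle is worth calling when it can remove a large part of a weak model's loss. A router must therefore tell reducible loss from irreducible loss, and this split changes with the loss function. Peale et al. (2026) handle all losses at once with a *higher-order predictor*. On each level set of the weak model, it predicts the distribution of the true label probabilities. If this prediction is within $w$ of the truth in Wasserstein distance, the resulting router has regret at most $w$ for every $[0,1]$-valued proper loss and all penalties.

The conclusion of their theorem cannot be improved in the worst case (Remark 3.1). Its hypothesis, however, is demanding: it asks for an accurate distribution on a $(d-1)$-dimensional simplex in order to choose among three actions. We ask how much of this accuracy a flexible router really needs. The answer also says how much good routing performance reveals about the predictor behind it.

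**Our contribution.** We answer this question up to absolute constants, for every number of classes $d\ge2$ and every regret $\epsilon\in(0,1]$.

- **A lower bound on regret.** A predictor with average calibration error $w$ has regret at least $(cw)^{d+2}$ for some configuration (Theorem 4.2). Two-action losses without abstention are enough to show this. More generally, *any* flexible router with regret $\epsilon$ determines the true mixtures up to average error $O(\epsilon^{1/(d+2)})$.
- **A matching example.** There is a predictor with regret at most $\epsilon$ and error at least $\epsilon^{1/(d+2)}/48$ on every level set (Theorem 4.3). Its weak model is exactly calibrated in the ordinary sense and has at most $2\epsilon^{-3/2}$ level sets. For large $d$, nearly maximal error is possible with regret $e^{-\Omega(d)}$ (Proposition 4.4).
- **The role of the partition.** With $M\le(\epsilon\log_2d)^{-1/2}$ level sets, the largest error allowed by regret $\epsilon$ is $\Theta(\sqrt{\epsilon M\log d})$ (Theorem 5.1). For $d=2$ it is $\Theta(\min\{\sqrt{\epsilon M},\epsilon^{1/4}\})$ for all $M$.

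Thus, for small $w$, the regret of predictors with calibration error $w$ ranges from $(\Theta(w))^{d+2}$ up to $w$. The theorem of Peale et al. gives the upper end of this range, and we find the lower end.

## 2 Related Work

**Higher-order calibration and routing.** Ahdritz et al. (2024) introduced higher-order calibration, extending Johnson et al. (2024). The work closest to ours is Peale et al. (2026), whose model and benchmark we adopt. They prove that calibration is sufficient for routing. We know of no earlier quantitative converse.

**Converses for ordinary calibration.** Kleinberg et al. (2023) showed that calibration is unnecessary for low external regret across all downstream tasks. Our two-action tests are multiclass versions of their V-shaped losses. When the benchmark may depend on the prediction, as ours does, regret $\epsilon$ forces ordinary calibration error $O_d(\sqrt\epsilon)$ (Hu and Wu, 2024; Rivkin et al., 2026). The exponent there is $1/2$ in every dimension because the squared loss detects miscalibration on all level sets at once. Our example shows that no such statement holds for routing.

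**Comparing two mixtures.** With a single level set, our question becomes a comparison between Bayes risks and a transport distance. Their equivalence for a fixed finite state space is classical (Le Cam and Yang, 2000), although their ratio is unbounded (Feng et al., 2025). Bołbotowski and Bouchitté (2025) prove a sharp square-root comparison for smooth tests in Euclidean space. Our Theorem 5.1 uses the envelope regularization of Lasry and Lions (1986) and Cepedello Boiso (1998). Its factor $\sqrt{\log d}$ arises as in Neyman (2013), from Pinsker's inequality and a martingale that reveals one bit at a time. The exponent $1/(d+2)$ has a different source, namely that one loss and one pair of penalties must serve many level sets.

**Ridge functions.** Representing Fourier modes by hinge functions is standard (Klusowski and Barron, 2018). The smoothing order $(n+3)/2$ of hinges in $\mathbb R^n$ is familiar from zonoid and neural network approximation (Bourgain et al., 1989; Bach, 2017). Our Lemma B.1 is also related to quantitative Cramér–Wold theorems (Bobkov and Götze, 2024; Carlier et al., 2025). We need a version in $\ell_1$, with an absolute constant, that uses only hinges vanishing at the weak prediction.

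## 3 Problem Formulation

### 3.1 The Routing Framework

Let $\Delta$ be the simplex of distributions on $d\ge2$ labels. A *mixture* is a probability measure $\mu$ on $\Delta$. We write $\mu(g)=\int g\,d\mu$ and call $\int p\,d\mu(p)$ its *centroid*. The Wasserstein distance is
$$W_1(\mu,\mu')=\max_g\ \big(\mu(g)-\mu'(g)\big),$$
where $g$ ranges over functions that are 1-Lipschitz for the $\ell_1$ norm. It is at most $2$ and depends only on $\mu-\mu'$.

The weak model $f$ has finitely many level sets $b$, with positive probabilities $w_b$ and distinct predictions $f_b\in\Delta$. We write $\mathbb E_b$ for the average with these weights. The *Bayes mixture* $F_b^*$ is the law of the true label distribution $f^*(x)$ for $x$ in level set $b$. Every list of mixtures can occur: take inputs $x=(b,p)$ with $f^*(x)=p$. A higher-order predictor $F$ assigns a mixture $F_b$ to each level set.

A loss has the form $L(p,q)=\mathbb E_{y\sim p}\,\ell(y,q)$. Unless stated otherwise, it takes values in $[0,1]$ and is *proper*, meaning $L(p,p)\le L(p,q)$. Its *entropy* is $H(p)=L(p,p)$. A configuration is a triple $T=(L,\alpha,\beta)$ with $\alpha,\beta\ge0$. On a level set with prediction $f_b$ and mixture $\mu$, the three actions cost
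$$
\text{Predict: }\ \mathbb E_{p\sim\mu}L(p,f_b),\qquad
\text{Route: }\ \mu(H)+\alpha,\qquad
\text{Abstain: }\ \beta .
$$
The *reducible loss* is
$$\mathrm{RL}_L(\mu,f_b)=\mathbb E_{p\sim\mu}\big[L(p,f_b)-H(p)\big]\in[0,1].$$

### 3.2 Regret and Calibration Error

A *flexible router* $r$ chooses an action, possibly at random, for each pair $(b,T)$. Let $\mathrm{reg}_b(r,T;F^*)\ge0$ be its expected cost on level set $b$ minus the cost of the best action, both computed under $F_b^*$. Define
$$
\mathrm{Reg}(r;F^*)=\sup_T\ \mathbb E_b\,\mathrm{reg}_b(r,T;F^*),
\qquad
\mathrm{CE}(F,F^*)=\mathbb E_b\,W_1(F_b,F_b^*).
$$
The first quantity is the regret against the prediction-only optimal router of Peale et al. Their router $r_F$ takes a cheapest action under $F_b$. Our results hold for every way of breaking ties.

Their main theorem states that $\mathrm{Reg}(r_F;F^*)\le\max_b W_1(F_b,F_b^*)$. A converse must use the average error, because regret says almost nothing about a level set of tiny probability. Our examples will have large error on every level set.

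**Remark 3.1.** Their bound is exactly tight. Take binary labels, the classification loss, and a weak model that always predicts label $0$. For $w\in(0,1]$, let $F$ and $F^*$ be point masses at $p_1=1/2$ and $p_1=(1+w)/2$. Then $W_1=w$, and the predicted and true reducible losses are $0$ and $w$. With $\beta=2$ and $\alpha\downarrow0$, the regret tends to $w$.

## 4 From Low Routing Regret to Higher-Order Calibration

### 4.1 Compatible Predictors

We want a converse that covers every router, including those that never form a higher-order prediction.

**Definition 4.1 (Compatibility).** Fix the weights $w_b$ and predictions $f_b$. We call $F$ and $F^*$ *$\epsilon$-compatible* if some flexible router $r$ satisfies both $\mathrm{Reg}(r;F)\le\epsilon$ and $\mathrm{Reg}(r;F^*)\le\epsilon$.

Since $\mathrm{Reg}(r_F;F)=0$, the pair is $\epsilon$-compatible whenever $\mathrm{Reg}(r_F;F^*)\le\epsilon$.

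We call a pair $(F,F^*)$ *centered* if $F_b$ and $F_b^*$ both have centroid $f_b$ for every $b$. In a centered pair, $f$ is exactly calibrated in the ordinary sense. Moreover, $F$ has the same level sets as $f$, as Peale et al. assume.

### 4.2 Why Miscalibration Can Go Unnoticed

We first explain the exponent informally. The example combines three effects.

1. *Entropies are concave.* Two interlaced grids of mesh $w$ on a segment are about $w$ apart in $W_1$. Their mean entropies differ by only $O(w^2)$.
2. *The loss is shared by all level sets.* The simplex contains about $J=w^{-(d-2)}$ parallel segments at mutual distance $w$. Let a sign on each segment determine which grid is predicted and which is true. If different level sets use orthogonal sign patterns, any one entropy has typical error at most about $w^2/\sqrt J=w^{(d+2)/2}$.
3. *The penalties are also shared.* An error matters only near a decision threshold. The curvature that lets an entropy tell the grids apart can also be used to spread the level sets over a range of predicted costs. This works for all losses simultaneously, and it squares the bound to $w^{d+2}$.

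### 4.3 Main Result: The Exponent Is $1/(d+2)$

No other mechanism can hide more error, beyond a constant factor.

**Theorem 4.2 (Low Regret Implies Higher-Order Calibration).** *Let $d\ge2$ and $\epsilon>0$. If $F$ and $F^*$ are $\epsilon$-compatible, then*
$$\mathrm{CE}(F,F^*)\le C\,\epsilon^{1/(d+2)},\qquad C=2\cdot10^4 .$$
*It suffices that the two regret bounds hold for two-action losses (defined in Appendix A), with $\alpha\in[0,1]$ and $\beta=2$, where abstention is never useful.*

**Theorem 4.3 (A Matching Example).** *For every $d\ge2$ and $\epsilon\in(0,1]$, there is a centered pair $(F,F^*)$ on at most $2\epsilon^{-3/2}$ equally likely level sets such that*
$$\mathrm{Reg}(r_F;F^*)\le\epsilon\qquad\text{and}\qquad W_1(F_b,F_b^*)\ge\tfrac1{48}\,\epsilon^{1/(d+2)}\quad\text{for every }b.$$

Appendix B contains the proofs. We have not optimized the constants.

The two theorems also measure the information contained in a router. Suppose we are given the $w_b$, the $f_b$, and a router known to have regret at most $\epsilon$. Choose any $F$ under which its regret is at most $\epsilon$. Such an $F$ exists, since the truth is one. By Theorem 4.2, it has calibration error $O(\epsilon^{1/(d+2)})$. This reconstruction uses no labels, though we make no claim about its running time.

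No reconstruction has a better rate. The router in Theorem 4.3 has regret at most $\epsilon$ under both $F$ and $F^*$. By the triangle inequality, any output has error at least $\epsilon^{1/(d+2)}/96$ against one of them.

When there are many classes, the error can approach its maximum value of $2$.

**Proposition 4.4 (Nearly Maximal Miscalibration).** *For every $w\in(0,2)$ there is $c>0$ such that the following holds for all sufficiently large $d$. Some centered pair has $W_1(F_b,F_b^*)\ge w$ for every $b$ and $\mathrm{Reg}(r_F;F^*)\le e^{-cd}$.*

Together with Theorem 4.2, this shows that the least regret of a predictor with error at least a fixed $w\in(0,2)$ is $e^{-\Theta(d)}$.

## 5 Routers with Few Level Sets

Practical routers often use coarse partitions. It then becomes worthwhile to tailor a loss to a single level set, and the converse is stronger.

**Theorem 5.1 (Few Level Sets).** *Let $d\ge2$, $\epsilon>0$, and let $M\ge1$ be an integer.*

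*(a) Every $\epsilon$-compatible pair on at most $M$ level sets has $\mathrm{CE}(F,F^*)\le16\sqrt{\epsilon M\log_2d}$.*

*(b) If $M\le(\epsilon\log_2d)^{-1/2}$, there is a centered pair on $M$ equally likely level sets with $\mathrm{Reg}(r_F;F^*)\le\epsilon$ and $W_1(F_b,F_b^*)\ge\frac1{34}\sqrt{\epsilon M\log_2d}$ for every $b$.*

The proof is in Appendix C. For binary labels the two regimes meet.

**Corollary 5.2.** *Let $d=2$, $\epsilon\in(0,1]$ and $M\ge1$. Among pairs on at most $M$ level sets with $\mathrm{Reg}(r_F;F^*)\le\epsilon$, the supremum of $\mathrm{CE}(F,F^*)$ is $\Theta(\min\{\sqrt{\epsilon M},\epsilon^{1/4}\})$.*

*Proof.* The upper bounds are Theorems 4.2 and 5.1(a). For the lower bound, apply Theorem 5.1(b) with $\min\{M,\lfloor\epsilon^{-1/2}\rfloor\}$ level sets. ∎

Part (a) also shows that any example with the regret and error of Theorem 4.3 needs $\Omega(\epsilon^{-d/(d+2)}/\log d)$ level sets. For fixed $d$, polynomially many level sets in $1/\epsilon$ are therefore both necessary and sufficient.

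## 6 Conclusions

Zero regret for all configurations forces exact higher-order calibration, but the approximate version of this implication is weak. Regret $\epsilon$ certifies average error of order $\epsilon^{1/(d+2)}$, and in general nothing smaller. Routing performance on a fine multiclass partition is therefore little evidence that a predictor is higher-order calibrated. On a coarse partition it is much stronger evidence. For $d\ge3$, we leave open the exact dependence on $M$ between $(\epsilon\log_2 d)^{-1/2}$ and $2\epsilon^{-3/2}$.

## A Basic Facts about Losses and Regret

An entropy $H(p)=\min_qL(p,q)$ is a minimum of linear functions with coefficients in $[0,1]$. It is therefore concave and $\frac12$-Lipschitz on $(\Delta,\ell_1)$.

Conversely, a nonempty compact set $A\subset[0,B]^d$ defines a $[0,B]$-valued proper loss. Let $\ell(\cdot,q)$ be any minimizer of $\langle q,a\rangle$ over $a\in A$. The entropy is then $\min_{a\in A}\langle p,a\rangle$. When $A$ has at most two elements, we call this a *two-action loss*.

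The first lemma turns low regret into agreement about the reducible loss.

**Lemma A.1.** *Fix $L$. Suppose one router has average regret at most $\epsilon$ under both $F$ and $F^*$ for all configurations $(L,\alpha,2)$ with $\alpha\in[0,1]$. Let $e_b=\mathrm{RL}_L(F_b,f_b)-\mathrm{RL}_L(F_b^*,f_b)$. Then*
$$\mathbb E_b\,e_b^2\le8\epsilon\qquad\text{and}\qquad w_b|e_b|\le4\epsilon\quad\text{for every }b.$$

*Proof.* Let $a_b\le a_b'$ be the two reducible losses, and suppose $\alpha\in[a_b,a_b']$. Routing has regret $\alpha-a_b$ under one of the two mixtures, and predicting has regret $a_b'-\alpha$ under the other. Abstaining costs at least as much as either action. Adding the router's regrets under $F$ and $F^*$ gives, for every $\alpha\in[0,1]$,
$$\mathbb E_b\big(\min\{\alpha-a_b,\ a_b'-\alpha\}\big)_+\le2\epsilon .$$
Integration over $\alpha$ gives $\mathbb E_b e_b^2/4\le2\epsilon$. Taking $\alpha=(a_b+a_b')/2$ gives $w_b|e_b|/2\le2\epsilon$. ∎

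The second lemma shows that a centered pair incurs regret only near a threshold.

**Lemma A.2.** *For a centered pair and any $T$, let $x_b=F_b(H)+\alpha-\min\{H(f_b),\beta\}$. Then*
$$\mathrm{reg}_b(r_F,T;F^*)\le\big(|F_b^*(H)-F_b(H)|-|x_b|\big)_+ .$$

*Proof.* Under both mixtures, predicting costs $H(f_b)$ and abstaining costs $\beta$. Put $e=F_b^*(H)-F_b(H)$. If $r_F$ routes, then $x_b\le0$ and its regret is $(x_b+e)_+$. Otherwise $x_b\ge0$ and its regret is $(-x_b-e)_+$. ∎

Finally, we define the interlaced grids. For an integer $m\ge1$, let $\kappa_+$ be uniform on the points
$$s_j=\frac14+\frac{2j-1}{4m},\qquad j=1,\dots,m.$$
Obtain $\kappa_-$ from $\kappa_+$ by adding $\pm\frac1{4m}$ with an independent fair sign. Both measures are supported in $[\frac14,\frac34]$ and have mean $\frac12$. Their supports are at distance $\frac1{4m}$.

**Lemma A.3.** *Let $\varphi$ be concave and Lipschitz on $[-1,1]$, and put $G(\varphi)=\varphi(0)-\frac12(\varphi(-1)+\varphi(1))$. Then*
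$$0\le\kappa_+(\varphi)-\kappa_-(\varphi)\le G(\varphi)/m^2 .$$

*Proof.* Let $\omega=-\varphi''$, a finite nonnegative measure on $(-1,1)$. Whenever $[a-h,a+h]\subseteq[-1,1]$,
$$\varphi(a)-\tfrac12\big(\varphi(a-h)+\varphi(a+h)\big)=\tfrac12\int(h-|s-a|)_+\,\omega(ds).$$
For $a=s_j$ and $h=\frac1{4m}$, the integrands are positive on disjoint subintervals of $[\frac14,\frac34]$ and have height $\frac1{4m}$. Their sum is thus at most $(1-|s|)/m$. Average over $j$ and compare with the case $a=0$, $h=1$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 4.2

Put $n=d-1$. For $u\in[-1,1]^n$ and $t\in[-1,1]$, let $L_{u,t}$ be the two-action loss with vectors
$$\tfrac12(1+u_1,\dots,1+u_n,1)\qquad\text{and}\qquad\tfrac12(1+t)\mathbf 1,$$
with ties resolved in favor of the first. The next lemma says that a random loss from this family detects any difference between two mixtures. The distribution of the loss does not depend on the mixtures, so it serves all level sets at once.

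**Lemma B.1 (Random Two-Action Losses Detect Miscalibration).** *Let $\mu,\mu'$ be mixtures and let $f_0\in\Delta$. For $(u,t)$ uniform on $[-1,1]^{n+1}$, put*
$$Q=\mathbb E_{u,t}\big(\mathrm{RL}_{L_{u,t}}(\mu,f_0)-\mathrm{RL}_{L_{u,t}}(\mu',f_0)\big)^2 .$$
*Then $W_1(\mu,\mu')\le11200\,Q^{1/(d+2)}$.*

We deduce the theorem before proving the lemma.

*Proof of Theorem 4.2.* Let $Q_b$ be this quantity for $F_b$, $F_b^*$ and $f_b$. Averaging Lemma A.1 over $(u,t)$ gives $\mathbb E_bQ_b\le8\epsilon$. By Lemma B.1, Jensen's inequality, and $d+2\ge4$,
$$\mathrm{CE}(F,F^*)\le11200\,(8\epsilon)^{1/(d+2)}\le2\cdot10^4\,\epsilon^{1/(d+2)}.\qquad∎$$

*Proof of Lemma B.1.* Identify $p\in\Delta$ with $x=(p_1,\dots,p_n)$, and let $x_0$ correspond to $f_0$. Put $\nu=\mu-\mu'$ and $v=\int x\,d\nu$. For smooth $g$ on $\mathbb R^n$, define
$$\Lambda(g)=\int\big[g(x)-g(x_0)-\langle\nabla g(x_0),x-x_0\rangle\big]\,d\nu(x)=\nu(g)-\langle\nabla g(x_0),v\rangle .$$
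Write $\widehat\Lambda(\xi)=\Lambda(e^{i\langle\xi,\cdot\rangle})$.

**Step 1: $Q$ controls low frequencies.** Fix $u$. Put $s=\langle u,x\rangle$ and $s_0=\langle u,x_0\rangle$, both of which lie in $[-1,1]$. The two actions have expected losses $(1+s)/2$ and $(1+t)/2$ at $x$. The reducible loss at $x$ is therefore $\frac12k_t(s)$, where
$$k_t(s)=\begin{cases}(s-t)_+&t\ge s_0,\\ (t-s)_+&t<s_0.\end{cases}$$
Let $V_u(t)=\int k_t(\langle u,x\rangle)\,d\nu(x)$. Then $\mathbb E_u\int_{-1}^1V_u(t)^2dt=8Q$. Taylor's formula reads
$$\psi(s)-\psi(s_0)-\psi'(s_0)(s-s_0)=\int_{-1}^1\psi''(t)\,k_t(s)\,dt .$$
With $\psi(s)=e^{i\rho s}$, it gives
$$\widehat\Lambda(\rho u)=-\rho^2\int_{-1}^1e^{i\rho t}V_u(t)\,dt.$$
By Plancherel's theorem, for every $R>0$,
$$\mathbb E_u\int_R^{2R}|\widehat\Lambda(\rho u)|^2d\rho\le(2R)^4\cdot2\pi\cdot8Q .$$
For $\rho\in[R,2R]$, the density of $\rho u$ is at least $(4R)^{-n}$ on $[-R,R]^n$. Hence
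$$\int_{[-R,R]^n}|\widehat\Lambda(\xi)|^2d\xi\le4\pi(4R)^{n+3}Q .$$
Suppose $g\in L^1\cap L^2$ is continuous and its Fourier transform is supported in $[-R,R]^n$. Fourier inversion, Cauchy–Schwarz and Plancherel's theorem now give
$$|\Lambda(g)|^2\le(2\pi)^{-n}\,\|g\|_2^2\cdot4\pi(4R)^{n+3}Q.\tag{1}$$

**Step 2: Decomposing a Lipschitz function by frequency.** Let $\mathcal G$ consist of the 1-Lipschitz functions on $(\mathbb R^n,\ell_1)$ that vanish outside some ball of radius $2$. Such a function is bounded by $2$, and such a ball has volume $U=4^n/n!$.

Let $Z\in\mathbb R^n$ have independent coordinates with the Jackson density
$$\frac3{8\pi}\Big(\frac{\sin(s/4)}{s/4}\Big)^4.$$
This density has Fourier transform supported in $[-1,1]$ and second moment $12$, so $\mathbb E\|Z\|_1\le4n$. For $g\in\mathcal G$ and $j\ge0$, put
$$R_j=4n2^j,\qquad g_j(x)=\mathbb E\,g(x+Z/R_j),\qquad g_{-1}=0 .$$
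The Fourier transform of $g_j$ is supported in $[-R_j,R_j]^n$.

For each $z$, the function $g(\cdot+z)-g$ is bounded by $\|z\|_1$ and supported on a set of volume at most $2U$. Minkowski's inequality gives
$$\|g_j-g\|_\infty\le2^{-j},\qquad\|g_j-g\|_2\le2^{-j}\sqrt{2U}.$$
Since also $\|g_0\|_2\le2\sqrt U$, we have $\|g_j-g_{j-1}\|_2^2\le18U4^{-j}$ for all $j\ge0$. Substituting in (1) and using $n^n/n!\le e^n$,
$$|\Lambda(g_j-g_{j-1})|^2\le72\pi\,16^3\,n^3\Big(\frac{32e}\pi\Big)^n\,4^{-j}\,2^{j(n+3)}Q\le4^{-j}\,(100\cdot2^j)^{n+3}Q .$$
The last step uses $n^3\le3^n$, $96e/\pi<100$ and $72\pi\cdot16^3<100^3$.

Now fix $h=2^{-J}$, with $J\ge2$ an integer, such that $h\ge100\,Q^{1/(n+3)}$. The resulting bounds on $|\Lambda(g_j-g_{j-1})|$ grow with $j$ by the factor $2^{(n+1)/2}\ge2$, and the bound at $j=J$ is at most $h$. Summing gives $|\Lambda(g_J)|\le2h$. As $|\nu(g-g_J)|\le2h$, we conclude that
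$$\big|\nu(g)-\langle\nabla g_J(x_0),v\rangle\big|\le4h\qquad\text{for all }g\in\mathcal G.\tag{2}$$

**Step 3: Removing the gradient term.** Every $g\in\mathcal G$ has $\|\nabla g\|_{\ell_\infty}\le1$ almost everywhere, and $\nabla g_J(x_0)=\mathbb E\,\nabla g(x_0+Z/R_J)$.

Consider the particular $g$ obtained by clipping $\langle\operatorname{sign}v,x-x_0\rangle$ to the interval with endpoints $\pm(8h-\|x-x_0\|_1)_+$. It belongs to $\mathcal G$ because $8h\le2$. It is bounded by $4h$, so $|\nu(g)|\le8h$. Its gradient equals $\operatorname{sign}v$ on the open ball of radius $4h$ about $x_0$. By Markov's inequality, $x_0+Z/R_J$ lies in that ball with probability at least $3/4$. Thus
$$\langle\nabla g_J(x_0),v\rangle\ge\tfrac34\|v\|_1-\tfrac14\|v\|_1=\tfrac12\|v\|_1.$$
By (2), $\|v\|_1\le24h$. Applying (2) again gives $|\nu(g)|\le28h$ for every $g\in\mathcal G$.

**Step 4: Conclusion.** A 1-Lipschitz function on $\Delta$ is 2-Lipschitz as a function of $x$. Subtract its value at $x=0$ and divide by two. Extend the result to a 1-Lipschitz function on $\mathbb R^n$ and clip it to $\pm(2-\|x\|_1)_+$. This produces a member of $\mathcal G$, and the clipping changes no value on the simplex. Hence $W_1(\mu,\mu')\le56h$.

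This inequality is trivial when $h>1/4$. It therefore holds for every integer power of two $h\ge100\,Q^{1/(d+2)}$. If $Q>0$, choose one with $h<200\,Q^{1/(d+2)}$. If $Q=0$, let $h\to0$. ∎

### B.2 Proof of Theorem 4.3

The next lemma spreads the level sets so that few of them are near any one threshold.

**Lemma B.2 (Spreading).** *Let the mixtures $\mu_i,\mu_i'$, for $i\in[N]$, share one centroid, and let the mixtures $\rho_0,\rho_1$ share one centroid. For every integer $K\ge1$ and every $\eta>0$, there is a centered pair on $NK$ equally likely level sets $(i,k)$ with*
$$W_1(F_{i,k},F^*_{i,k})=\tfrac13W_1(\mu_i,\mu_i')$$
*and the following property. Given a configuration with entropy $H$, put $e_i=\mu_i(H)-\mu_i'(H)$ and $G=\rho_0(H)-\rho_1(H)$. The average regret of $r_F$ is zero if all $e_i$ vanish. If $G>0$, it is at most*
$$\frac13\Big(\frac{\mathbb E_i|e_i|}K+\frac{\mathbb E_i\,e_i^2}G+\eta\Big).$$

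*Proof of Theorem 4.3.* Set $m=\lceil\epsilon^{-1/(d+2)}\rceil$ and $K=\lceil\epsilon^{-1/2}\rceil$. Let $J$ be the least element of $\{1,2,4,\dots\}$ with $J\ge1/(4m^4\epsilon)$. Then $J\le\max\{1,1/(2m^4\epsilon)\}$, so $J\le m^{d-2}$ and $J\le1/\epsilon$.

**The segments.** Take a maximal $\frac1{8m}$-separated subset, in $\ell_1$, of $\{z\in\mathbb R_{\ge0}^{d-2}:\|z\|_1\le\frac12\}$. This region has volume $2^{-(d-2)}/(d-2)!$, and a ball of radius $\frac1{8m}$ has volume $(4m)^{-(d-2)}/(d-2)!$. The subset therefore has at least $(2m)^{d-2}$ points. Keep $J$ of them. When $d=2$, we have $J=1$ and use the empty vector. For each chosen $z$ and each $s\in[-1,1]$, define
$$p_z(s)=\Big(\frac{1-\|z\|_1}2+\frac s4,\ \ \frac{1-\|z\|_1}2-\frac s4,\ \ z\Big)\in\Delta .$$
These points satisfy
$$\|p_z(s)-p_{z'}(s')\|_1\ge\|z-z'\|_1+\tfrac12|s-s'|.\tag{3}$$

**The mixtures.** For $\sigma\in\{\pm1\}^J$, let $\mu_\sigma$ be the law of $p_z(s)$, where $z$ is uniform and $s\sim\kappa_{\sigma_z}$. Put $\mu_\sigma'=\mu_{-\sigma}$. All of these mixtures have the same centroid. By (3), the supports of $\mu_\sigma$ and $\mu_\sigma'$ are at distance at least $\frac1{8m}$. We let $\sigma$ range over the rows of a $J\times J$ Hadamard matrix.

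Let $\rho_0$ be the law of $p_z(0)$ and $\rho_1$ the law of $p_z(\pm1)$, with $z$ uniform and a fair sign. These two mixtures also share a centroid.

Apply Lemma B.2 with $\eta=\epsilon$. The resulting pair has $JK\le2\epsilon^{-3/2}$ level sets. On each of them the calibration error is at least $\frac1{24m}\ge\frac1{48}\epsilon^{1/(d+2)}$.

**The regret.** Fix a configuration with entropy $H$, and put
$$\varphi_z=H\circ p_z,\qquad G_z=G(\varphi_z),\qquad c_z=\kappa_+(\varphi_z)-\kappa_-(\varphi_z).$$
Since $H$ is concave and $\frac12$-Lipschitz, $0\le G_z\le\frac14$. Lemma A.3 gives $0\le c_z\le G_z/m^2$. In the notation of Lemma B.2,
$$G=\frac1J\sum_zG_z,\qquad e_\sigma=\frac1J\sum_z\sigma_zc_z .$$
The columns of a Hadamard matrix are orthogonal, so
$$\mathbb E_\sigma e_\sigma^2=\frac1{J^2}\sum_zc_z^2\le\frac1{J^2m^4}\sum_z\frac{G_z}4=\frac G{4m^4J}\le\epsilon G .$$
If $G=0$, every $e_\sigma$ vanishes and the regret is zero. Otherwise $\mathbb E_\sigma|e_\sigma|\le\sqrt\epsilon$, and the regret is at most $\frac13(\sqrt\epsilon/K+\epsilon+\epsilon)\le\epsilon$. ∎

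*Proof of Lemma B.2.* Choose distinct points $q_{i,k}\in\Delta$, for $i\in[N]$ and $k\in[K]$, all within $\ell_1$ distance $\eta$ of one point $q\in\Delta$. Define
$$F_{i,k}=\frac13\mu_i+\frac13\Big(\frac kK\rho_0+\Big(1-\frac kK\Big)\rho_1\Big)+\frac13\delta_{q_{i,k}} .$$
Define $F^*_{i,k}$ in the same way with $\mu_i'$ in place of $\mu_i$. Let $f_{i,k}$ be their common centroid. It equals a fixed vector plus $q_{i,k}/3$, so the predictions are distinct. The claim about $W_1$ holds because $F_{i,k}-F_{i,k}^*=\frac13(\mu_i-\mu_i')$.

The two mean entropies on level set $(i,k)$ differ by $e_i/3$. By Lemma A.2, the regret is zero if all $e_i$ vanish.

Now suppose $G>0$. Replacing $q_{i,k}$ by $q$ changes each of $F_{i,k}(H)$ and $H(f_{i,k})$ by at most $\eta/6$. The quantity $x_{i,k}$ of Lemma A.2 therefore satisfies
$$|3x_{i,k}-a_i-kG/K|\le\eta$$
for some $a_i$ independent of $k$. It follows that
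$$3\,\mathrm{reg}_{i,k}\le\big(|e_i|-|a_i+kG/K|\big)_++\eta .$$
The sum of a nonnegative unimodal function along an arithmetic progression is at most its maximum plus its integral divided by the step. The function $s\mapsto(|e_i|-|s|)_+$ has maximum $|e_i|$ and integral $e_i^2$. The first term on the right thus sums over $k$ to at most $|e_i|+Ke_i^2/G$. Averaging over $k$ and $i$ completes the proof. ∎

### B.3 Proof of Proposition 4.4

Fix an integer $k\ge3$ with $(1-1/k)(2-4/k)\ge w$, and put $s=\lfloor d/k\rfloor$. Let $N$ be the largest power of two with $2Nk\le e^{s/k^2}$. For large $d$ we have $N\ge e^{2cd}$, where $c>0$ depends only on $k$.

Fix $ks$ of the labels, and draw $2N$ independent uniform partitions of them into $k$ blocks of size $s$. The overlap of two blocks from different partitions is hypergeometric with mean $s/k$. By Hoeffding's inequality, it exceeds $2s/k$ with probability at most $e^{-2s/k^2}$. There are fewer than $(2Nk)^2$ pairs of blocks, so we can fix partitions for which no such overlap exceeds $2s/k$. Uniform distributions on blocks from different partitions are then at $\ell_1$ distance at least $2-4/k$.

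Index the partitions by $[N]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^N$, draw from $\mu_\sigma$ as follows: choose $j\in[N]$ uniformly, choose a uniform block of partition $(j,\sigma_j)$, and return the uniform distribution on that block. All $\mu_\sigma$ have the same centroid.

Use $N$ equally likely level sets, one for each row $\sigma$ of an $N\times N$ Hadamard matrix. With distinct points $q_\sigma\in\Delta$, put
$$F_\sigma=\big(1-\tfrac1k\big)\mu_\sigma+\tfrac1k\delta_{q_\sigma},\qquad F^*_\sigma=\big(1-\tfrac1k\big)\mu_{-\sigma}+\tfrac1k\delta_{q_\sigma},$$
and let $f_\sigma$ be their common centroid. This pair is centered, and $W_1(F_\sigma,F_\sigma^*)\ge w$.

For any entropy $H$, we can write $F_\sigma(H)-F^*_\sigma(H)=\frac1N\sum_j\sigma_jc_j$, where the $c_j\in[-1,1]$ do not depend on $\sigma$. By orthogonality, the mean square of this difference is at most $1/N$. Lemma A.2 bounds the regret by $N^{-1/2}\le e^{-cd}$. ∎

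## C Proofs from Section 5

### C.1 Proof of Theorem 5.1(a)

Here the loss may be chosen after the two mixtures are known.

**Lemma C.1.** *Let $\mu,\mu'$ be mixtures, let $f_0\in\Delta$, and put $D=\sup_L|\mathrm{RL}_L(\mu,f_0)-\mathrm{RL}_L(\mu',f_0)|$. Then $W_1(\mu,\mu')^2\le24D\ln(2ed)$.*

*Proof of Theorem 5.1(a).* Let $D_b$ be this supremum on level set $b$. Lemma A.1 gives $w_bD_b\le4\epsilon$, so $\mathbb E_bD_b\le4\epsilon M$. By Lemma C.1 and Jensen's inequality,
$$\mathrm{CE}(F,F^*)\le\sqrt{96\,\epsilon M\ln(2ed)}\le16\sqrt{\epsilon M\log_2d}.\qquad∎$$

*Proof of Lemma C.1.* Put $\nu=\mu-\mu'$ and $W=W_1(\mu,\mu')$.

We first bound $\nu$ on entropies. For a set $S$ of labels, consider the two-action loss with vectors $\mathbf 1_S$ and $f_0(S)\mathbf 1$. The two actions tie at $f_0$. The two ways of breaking the tie give pointwise reducible losses $(p(S)-f_0(S))_+$ and $(f_0(S)-p(S))_+$. Subtracting them shows that $|\int p(S)\,d\nu|\le2D$. By convexity, $|\int\langle p,a\rangle\,d\nu|\le2D$ for all $a\in[0,1]^d$.

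An entropy is the linear function $L(\cdot,f_0)$ minus the pointwise reducible loss. After rescaling, the entropy $H$ of any $[0,B]$-valued proper loss therefore satisfies
$$|\nu(H)|\le3BD.\tag{4}$$

Next, write $\tilde q=\frac12q+\frac1{2d}\mathbf 1$ and consider the smoothed logarithmic loss
$$\ell_0(y,q)=-\frac12\ln\tilde q_y-\frac1{2d}\sum_{y'}\ln\tilde q_{y'}\ \in[0,\ln(2d)].$$
Let $L_0$ be its expectation and $H_0$ its entropy. By Pinsker's inequality,
$$L_0(p,q)-H_0(p)=\mathrm{KL}(\tilde p\,\|\,\tilde q)\ge\tfrac18\|p-q\|_1^2 .$$
Exchange $\mu$ and $\mu'$ if necessary so that $\nu(H_0)\ge0$. Choose a 1-Lipschitz $g:\Delta\to[0,2]$ with $\nu(g)=W$, and set $\lambda=W/4\le\frac12$. The vectors $\ell_0(\cdot,q)+\lambda g(q)\mathbf 1$, for $q\in\Delta$, form a compact subset of $[0,\ln(2ed)]^d$. They define a proper loss with entropy
$$H_1(p)=\min_q\ \big[L_0(p,q)+\lambda g(q)\big].$$
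Taking $q=p$ gives $H_1\le H_0+\lambda g$. Since $r^2/8-\lambda r\ge-2\lambda^2$ for all real $r$, we also have $H_1\ge H_0+\lambda g-2\lambda^2$. Hence
$$\nu(H_1)\ge\nu(H_0)+\lambda W-2\lambda^2\ge W^2/8 .$$
Applying (4) to $H_1$ proves the lemma. ∎

### C.2 Proof of Theorem 5.1(b)

Let $n=\lfloor\log_2d\rfloor$ and identify $2^n$ of the labels with $\{\pm1\}^n$. The hypothesis gives $\epsilon M^2n\le1$. In particular $\epsilon Mn\le1$, so
$$m:=\lceil(\epsilon Mn)^{-1/2}\rceil\le2(\epsilon Mn)^{-1/2}.$$

For $i\in[n]$, $\tau\in\{\pm1\}^{i-1}$ and $s\in[-1,1]$, let $p_{i,\tau}(s)$ be the product distribution on $\{\pm1\}^n$ with coordinate means $(\tau,s,0,\dots,0)$. It is affine in $s$. Choose $i$ uniformly and then $\tau$ uniformly. Let $\mu$, $\mu'$, $\rho_0$ and $\rho_1$ be the laws of $p_{i,\tau}(s)$ when, respectively, $s\sim\kappa_+$, $s\sim\kappa_-$, $s=0$, and $s$ is a fair sign. Then $\mu$ and $\mu'$ share a centroid, as do $\rho_0$ and $\rho_1$. Apply Lemma B.2 with $N=1$, $K=M$ and $\eta=\epsilon$.

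**The calibration error.** Take $p_{i,\tau}(s)$ in the support of $\mu$ and $p_{i',\tau'}(s')$ in the support of $\mu'$. If $i=i'$, their means in coordinate $i$ differ by at least $\frac1{4m}$. Otherwise their means in coordinate $\max\{i,i'\}$ differ by at least $\frac14$. In both cases their $\ell_1$ distance is at least $\frac1{4m}$. Since $n\ge\frac12\log_2d$, every level set has error at least
$$\frac1{12m}\ge\frac1{24}\sqrt{\epsilon Mn}\ge\frac1{34}\sqrt{\epsilon M\log_2d}.$$

**The regret.** Fix a configuration with entropy $H$. Let $h_i\in[0,1]$ be the mean of $H$ at the uniform distribution on a subcube whose first $i$ coordinates are fixed uniformly at random. Then
$$G=\rho_0(H)-\rho_1(H)=\frac1n\sum_{i=1}^n(h_{i-1}-h_i)\le\frac1n .$$
Averaging Lemma A.3 over the segments gives $0\le\mu(H)-\mu'(H)\le G/m^2$. If $G=0$, the regret is zero. Otherwise Lemma B.2 bounds it by
$$\frac13\Big(\frac1{m^2nM}+\frac1{m^4n}+\epsilon\Big)\le\frac13\big(\epsilon+\epsilon^2M^2n+\epsilon\big)\le\epsilon .\qquad∎$$
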